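\documentclass[a4paper]{article}

\usepackage{enumitem}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Kesten-type estimates for the concentration functions of weighted sums and the height of the weights}
\author{Claude}
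\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X,X_1,\ldots,X_n$ be independent identically distributed real random variables, and let $a_1,\ldots,a_n\in\R^d$. The concentration function of $S_a=\sum X_ka_k$ can be small because of the arithmetic structure of the weights, or because $X$ itself has a small concentration function $Q(X,\tau)$. We prove that these two gains multiply. If $\sum\ip{t}{a_k}^2\ge\|t\|^2$ for all $t$, then $Q(S_a,\tau\sqrt d)$ is at most $(c\,Q(X,\tau))^d$ times the concentration function of a symmetric Poisson sum with the same weights. Here $c$ is absolute and the law of $X$ is arbitrary. This adds Kesten's factor to the Diophantine and Hal\'asz-type estimates in the Littlewood--Offord problem. We also prove an inverse theorem for atoms in fixed dimension. Suppose that $n$ is large, that the weights span $\R^d$ robustly, and that $Q(X,0)$ is below a large negative power of $n$. Then the ratio $Q(S_a,0)/Q(X,0)^d$ can exceed $n^{-A}$ only if most of the weights are defined over a number field, and in that case it is at most a constant divided by their height. The dependence on the height is optimal.
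\end{abstract}

\section{Introduction}

Throughout, $X,X_1,\ldots,X_n$ are independent identically distributed (i.i.d.) real random variables, $a=(a_1,\ldots,a_n)$ is a system of vectors in $\R^d$, and $F_a$ is the law of $S_a=\sum_{k=1}^nX_ka_k$. For a random vector $Y$ with law $F$, its concentration function is
$$Q(Y,\lambda)=Q(F,\lambda)=\sup_x\PP(\|Y-x\|\le\lambda),\qquad\lambda\ge0,$$
where the norm is Euclidean. The Littlewood--Offord problem asks how $Q(F_a,\lambda)$ depends on the arithmetic structure of $a$; see [1]--[10]. We study it for laws of $X$ that are themselves spread out.

We use the notation of Eliseeva [1]. Put $\widetilde X=X_1-X_2$ and
$$M(\tau)=\E\min\{\widetilde X^2/\tau^2,1\},\qquad M(0)=\PP(\widetilde X\ne0),\qquad \NN=\sum_{k=1}^na_ka_k^{T}.$$
For a set of indices $J$, we write $a_J$ for the subsystem $(a_k)_{k\in J}$ and $\NN_J$ for its matrix. The identity matrix is $\II$, and symmetric matrices are ordered as quadratic forms. The letter $c$ stands for positive absolute constants, not always the same. The relations $A\ll B$ and $A\ll_dB$ mean $A\le cB$ and $A\le c^dB$, respectively. For $\beta\ge0$, let $H^\beta$ be the law with characteristic function
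$$\widehat{H}^\beta(t)=\exp(-\beta\Psi(t)),\qquad\Psi(t)=\sum_{k=1}^n\big(1-\cos\ip t{a_k}\big).$$
Thus $H^\beta$ is the law of $\sum\xi_ka_k$, where the $\xi_k$ are independent, and each is the difference of two independent Poisson variables of mean $\beta/2$.

Two kinds of estimates are known for general $X$. Those of the first kind use the arithmetic of $a$. The following one is Corollary 4 of [1]. It refines results of Friedland and Sodin [2] and of Rudelson and Vershynin [3].

\begin{proposition}\label{pE}
Let $\alpha,D,\tau>0$ and $0<\gamma<1$. Assume that
\begin{equation}\label{dioph}
\Big(\sum_{k=1}^n\dist(\ip t{a_k},\Z)^2\Big)^{1/2}\ge\min\big\{\gamma\ip{\NN t}{t}^{1/2},\alpha\big\}\quad\text{whenever }\|t\|\le D.
\end{equation}
Then
$$Q\Big(F_a,\frac{\tau d}{D}\Big)\ll_d\Big(\frac{\sqrt d}{D\gamma\sqrt{M(\tau)}}\Big)^d\frac1{\sqrt{\det\NN}}+\exp\big(-c\,\alpha^2M(\tau)\big).$$
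\end{proposition}

Its proof compares $F_a$ with the laws $H^\beta$. That comparison was later developed into a general method in [4]--[6]. Since $M(\tau)\le1$, Proposition~\ref{pE} gives nothing more for a widely spread $X$ than for a random sign.

Estimates of the second kind contain $Q(X,\tau)$ as a factor. For $d=1$ and $a_k=1$, Kesten's inequality [11] (see also [12]) reads
$$Q(F_a,\tau)\ll\frac{Q(X,\tau)}{\sqrt{n\,(1-Q(X,\tau))}}.$$
In higher dimensions, Rudelson and Vershynin [13] proved the following.

\begin{proposition}\label{pRV}
If a random vector has independent coordinates with densities at most $p$, then its orthogonal projection onto any $d$-dimensional subspace has density at most $(cp)^d$. Consequently, $Q(F_a,\tau\sqrt d)\ll_dQ(X,\tau)^d$ whenever $\NN\ge\II$.
\end{proposition}

These estimates do not see the arithmetic of $a$. Using both kinds together gives only the smaller of two bounds. Our first result gives their product.

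\begin{theorem}\label{t1}
Let $\tau,\lambda\ge0$. Assume that $\NN$ is invertible and $\NN\ge\lambda^2\II$. Then, for every law of $X$,
\begin{equation}\label{main}
Q\big(F_a,\tau\lambda\sqrt d\big)\ll_dQ(X,\tau)^d\;Q\big(H^{M(\tau)/200},\lambda\sqrt d\big).
\end{equation}
\end{theorem}

The exponent $d$ is exact, as the standard basis of $\R^d$ shows. The second factor is optimal for each $a$, apart from the value of the constant $200$. Indeed, for $X=\xi_1$ with $0<\beta\le1$ we have $F_a=H^\beta$, $Q(X,1)\ge e^{-1}$ and $M(1)\gg\beta$. A lower bound for $\NN$ is necessary, as one sees by letting $a\to0$. Identical distribution is necessary too: for $d=1$, dividing $X_k$ by $a_k$ erases the arithmetic.

Any estimate for $H^\beta$ can now be substituted into \eqref{main}. We give two examples.

\begin{corollary}\label{c1}
Under the assumptions of Proposition~$\ref{pE}$, suppose also that $\NN\ge dD^{-2}\II$. Then
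$$Q\Big(F_a,\frac{\tau d}{D}\Big)\ll_dQ(X,\tau)^d\bigg(\Big(\frac{\sqrt d}{D\gamma\sqrt{M(\tau)}}\Big)^d\frac1{\sqrt{\det\NN}}+\exp\big(-c\,\alpha^2M(\tau)\big)\bigg).$$
\end{corollary}

\begin{corollary}\label{c2}
Let $d=1$, $n\ge3$, and $|a_k-a_l|\ge1$ for $k\ne l$. If $\tau\ge0$ and $Q(X,\tau)\le1/2$, then
$$Q(F_a,\tau)\ll Q(X,\tau)\,n^{-3/2}.$$
\end{corollary}

For random signs, Corollary~\ref{c2} is due to S\'ark\"ozy and Szemer\'edi [7] and to Hal\'asz [8]. In general, it implies that an equation $\sum a_kx_k=b$ with distinct real coefficients has $\ll|E|^{n-1}n^{-3/2}$ solutions in any finite set $E\subset\R$ with $|E|\ge2$. The example $a_k=k$, $E=\{1,\ldots,N\}$ shows that this is sharp for all $n$ and $N$.

A comparison that gains an exponential factor in $d$ was obtained for atoms of sums of random signs by Hunter, Kwan, Sauermann and Sawhney [14, Proposition~2.1], following Kahn, Koml\'os and Szemer\'edi [15]. Their factor is the $d$-th power of a fixed number below one. Theorem~\ref{t1} concerns the opposite situation, in which $Q(X,\tau)$ is small.

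\medskip

We turn to the inverse problem. Let $d$ be fixed and $0<Q(X,0)\le1/2$. By Theorem~\ref{t1}, if the ratio $Q(F_a,0)/Q(X,0)^d$ is at least $n^{-A}$, then $H^\beta$ has a polynomially large atom for a constant $\beta$. In this situation the known inverse theorems [5], [9], [10] place most of the weights in a generalized arithmetic progression. When $Q(X,0)$ is small, much more is true: only number fields can produce such a ratio.

To state this, let $a$ span $\R^d$, and let $K$ be the field generated by the ratios of the nonzero $d\times d$ minors of $a$. If $K$ is not a number field, put $\HH(a)=\infty$. Otherwise choose coordinates in which all $a_k\in K^d$, and let $\fa$ be the fractional ideal generated by the minors. Put
\begin{equation}\label{height}
\HH(a)=\frac1{\Nm\fa}\prod_{\sigma:K\to\mathbf C}\sqrt{\det\NN^\sigma},\qquad\NN^\sigma=\sum_k\sigma(a_k)\,\sigma(a_k)^*,
\end{equation}
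where $\Nm$ is the norm of an ideal and $\sigma$ runs over all embeddings. This is Schmidt's height [16] of the row space of $a$, relative to its field of definition. It does not depend on the coordinates and is at least $1$. If \eqref{height} is computed in an extension of $K$ of degree $j$, the result is $\HH(a)^j$. When the $a_k$ generate the lattice $\Z^d$, we have simply $\HH(a)=\sqrt{\det\NN}$.

\begin{theorem}\label{t2}
For every $d\ge1$, $A>0$ and $0<\varepsilon<1$ there is a constant $C$ with the following property. Let $n\ge C$, and let $a_J$ span $\R^d$ whenever $|J|\ge(1-\varepsilon)n$. Assume that
$$0<Q(X,0)\le n^{-C}\qquad\text{and}\qquad Q(F_a,0)\ge n^{-A}\,Q(X,0)^d.$$
Then there is a set $J$ with $|J|\ge(1-\varepsilon)n$ such that $\HH(a_J)<\infty$ and
$$Q(F_a,0)\le C\,\frac{Q(X,0)^d}{\HH(a_J)}.$$
\end{theorem}

So the determinant in Proposition~\ref{pE} reappears as a height, and no Diophantine condition is assumed. The next statement shows that the height is the right quantity.

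\begin{theorem}\label{t3}
Let $a$ span $\R^d$, and let its field $K$ have finite degree $\nu$. Then there are finitely supported laws of $X$, with $Q(X,0)$ arbitrarily small, for which
$$Q(F_a,0)\ge c^{d\nu}\,\frac{Q(X,0)^d}{\HH(a)}.$$
\end{theorem}

The difference from the classical problem is already visible with two distinct weights.

\begin{corollary}\label{c3}
Let $d=1$ and let $n$ be even. Let half of the $a_k$ equal $1$ and the other half equal $\theta\ne0$. Denote by $\varkappa_n(C)$ the supremum of $Q(F_a,0)/Q(X,0)$ over all laws with $0<Q(X,0)\le n^{-C}$. If $\theta$ is algebraic of degree $\nu$, then there is $C=C(\theta)$ such that
$$C^{-1}n^{-\nu/2}\le\varkappa_n(C)\le Cn^{-\nu/2}\qquad\text{for }n\ge C.$$
If $\theta$ is transcendental, then for every $A>0$ there is $C=C(A)$ such that $\varkappa_n(C)\le n^{-A}$ for $n\ge C$.
\end{corollary}

For random signs the same ratio has order $1/n$ for every irrational $\theta$. Hence some smallness assumption on $Q(X,0)$ is needed in Theorem~\ref{t2}. Unlike Theorem~\ref{t1}, that theorem covers only atoms in the polynomial range, and we do not track its constant.

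The results closest to Theorem~\ref{t2} concern sums of dilates. Bukh [17], Krachun and Petrov [18], and Conlon and Lim [19] studied the least possible ratio $|a_1E+\cdots+a_nE|/|E|$ for fixed weights and large sets $E$, and this ratio is also governed by a height. However, a lower bound for the size of the support does not bound the largest atom. Moreover, in our setting the weights vary with $n$.

\medskip

The proof of Theorem~\ref{t1} separates two scales. As in the classical proof of the Kolmogorov--Rogozin inequality [20], we write the law of $X$ as a mixture of two-point laws, but we pair neighbouring quantiles. Summands with long gaps give the factor $Q(X,\tau)^d$ on a coarse scale. Summands with short gaps stay within that scale and give the arithmetic factor. The proof of Theorem~\ref{t2} starts from the level sets used in [8] and [10]. An entropy argument then bounds the Mahler measures of certain ratios of determinants, and a random choice of these determinants recovers the height.

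\section{Proofs}

Let $\zeta$ be a standard Gaussian vector in $\R^d$, independent of all other variables. Since $e^{-\|y\|^2/2}=\E e^{i\ip\zeta y}$, a random vector $Y$ with law $F$ satisfies
\begin{equation}\label{ess}
Q(F,\sqrt d)\le e^{d/2}\sup_x\E e^{-\|Y-x\|^2/2}\le e^{d/2}\,\E|\widehat F(\zeta)|.
\end{equation}
Conversely, summation over unit cubes gives $\E e^{-\|Y\|^2/2}\ll_dQ(F,\sqrt d)$. Now let $Y$ have law $H^\beta$, and let $Z$ be an independent variable with $|Z|\ge1$. By Jensen's inequality,
\begin{equation}\label{jen}
\E_\zeta\exp\big(-\beta\,\E_Z\Psi(Z\zeta)\big)\le\E\widehat H^\beta(Z\zeta)=\E e^{-Z^2\|Y\|^2/2}\ll_dQ(H^\beta,\sqrt d).
\end{equation}
This is a form of the reduction in [1] and [4].

We need three lemmas. The first treats the coarse scale and the second treats the fine scale. For a positive definite matrix $\Sigma$, put $\varphi_\Sigma(y)=\exp(-\ip{\Sigma^{-1}y}y/2)$.

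\begin{lemma}\label{l1}
Let $V_k$ be finitely many independent real variables with $Q(V_k,1)\le p$. Let $w_k\in\R^d$ be such that $\Sigma_0=\sum w_kw_k^T$ is invertible. Then, for $\Sigma\ge\Sigma_0$ and $x\in\R^d$,
$$\E\,\varphi_\Sigma\Big(x-\sum V_kw_k\Big)\ll_dp^d\,\big(\det\Sigma/\det\Sigma_0\big)^{1/2}.$$
\end{lemma}

\emph{Proof.} Add to the $V_k$ independent standard normal variables $\zeta_k$. Each $V_k+\zeta_k$ has density at most $cp$. By Proposition~\ref{pRV}, the density of $\sum(V_k+\zeta_k)w_k$ is at most $(cp)^d(\det\Sigma_0)^{-1/2}$. This bound persists after adding an independent Gaussian vector with covariance $\Sigma-\Sigma_0$. The resulting density is continuous, and at $x$ it equals the expectation in the lemma times $(2\pi)^{-d/2}(\det\Sigma)^{-1/2}$. $\square$

\begin{lemma}\label{l2}
Let $R=\sum\eta_kv_k$, where $v_k\in\R^d$ and the $\eta_k$ are independent random signs. If $\Sigma\ge\II$ and $\Sigma\ge\sum v_kv_k^T$, then for all $y$
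$$\PP\big(\|R-y\|\le\sqrt d\big)\le e^d\,\varphi_{4\Sigma}(y)\;\E\exp\Big(-\frac14\sum\big(1-\cos2\ip\zeta{v_k}\big)\Big).$$
\end{lemma}

\emph{Proof.} If $\|z\|\le\sqrt d$, then $d+\|w\|^2/2+\ip wz-\|z\|^2/2\ge0$ for every $w\in\R^d$. Taking $z=R-y$, we see that the probability is at most
$$\exp\big(d+\|w\|^2/2-\ip wy\big)\;\E\prod_k\big|\cosh\big(\ip w{v_k}+i\ip\zeta{v_k}\big)\big|.$$
For real $s$ and $u$,
$$|\cosh(s+iu)|^2=\cos^2u+\sinh^2s\le(1+3\sinh^2s)\,e^{-\sin^2u}\le e^{3s^2-\sin^2u},$$
because $1+3\sinh^2s\le\cosh^6s$. Hence the probability is at most the expectation in the lemma times $\exp(d+2\ip{\Sigma w}w-\ip wy)$. Take $w=\Sigma^{-1}y/4$. $\square$

\medskip

The third lemma says that a random half of the weights dominates almost all of the other half. For $O\subset\{1,\ldots,n\}$, define
$$\ell_k(O)=\sup\big\{\ip t{a_k}^2:\ip{\NN_Ot}t\le1\big\}\in[0,\infty],\qquad T(O)=\sum_{k\notin O}\min\{\ell_k(O),1\}.$$
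If $\NN_O$ is invertible, then $\ell_k(O)=\ip{\NN_O^{-1}a_k}{a_k}$. The function $T$ does not increase when $O$ is enlarged. The proof uses resampling in the manner of Clarkson and Shor [21].

\begin{lemma}\label{l3}
If $O$ is a uniformly distributed subset of $\{1,\ldots,n\}$, then $\E e^{T(O)/6}\le2^{d+1}e^{4d}$.
\end{lemma}

\emph{Proof.} Let $O'$ be a uniformly distributed subset of $O$, and let $\mathcal E$ be the event $\sum_{k\in O}\ell_k(O')\le4d$. We first show that
\begin{equation}\label{thin}
\PP(\mathcal E\mid O)\ge2^{-d-1}.
\end{equation}
Fix $O$ and let $r$ be the rank of $a_O$. The case $r=0$ is trivial. Otherwise work in the span of $a_O$, in coordinates for which $\NN_O=\II$. The function $\det(\NN_{O'}+x\II)$ is affine in each of the indicators $\mathbf 1\{k\in O'\}$, so its mean is $(1/2+x)^r$. Therefore
$$\E\det\NN_{O'}=2^{-r},\qquad\E\tr\adj\NN_{O'}=r\,2^{1-r}.$$
Outside $\mathcal E$, either $\NN_{O'}$ is singular or $\tr\NN_{O'}^{-1}>4d$. In both cases $\det\NN_{O'}\le(4d)^{-1}\tr\adj\NN_{O'}$. It follows that $\E\,\mathbf 1_{\mathcal E}\det\NN_{O'}\ge2^{-r-1}$. Since $\det\NN_{O'}\le1$, this proves \eqref{thin}.

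Given $O'$, the indices outside $O'$ belong to $O$ independently with probability $1/3$. By Markov's inequality,
$$\PP(\mathcal E\mid O')\le e^{4d}\prod_{k\notin O'}\Big(1-\frac{1-e^{-\ell_k(O')}}3\Big)\le e^{4d-T(O')/6}.$$
As $T(O)\le T(O')$, we conclude that $2^{-d-1}\E e^{T(O)/6}\le\E\,\mathbf 1_{\mathcal E}e^{T(O')/6}\le e^{4d}$. $\square$

\medskip

\emph{Proof of Theorem\/ $\ref{t1}$.} Concentration functions are right continuous, $M(\tau)\to M(0)$ as $\tau\to0$, and $H^\beta$ is continuous in $\beta$ in total variation. So it suffices to treat $\tau,\lambda>0$. Passing to $X/\tau$ and $a/\lambda$, we assume that $\tau=\lambda=1$. Put $q=Q(X,1)$ and $M=M(1)$.

Suppose first that $q\ge1/4$. Then the factor $q^d$ can be absorbed in the constant, and we may assume $M>0$. For $x\ne0$ let $j(x)=\lceil1/|x|\rceil$. The inequality $1-\cos ju\le j^2(1-\cos u)$ gives
$$\Psi(xt)\ge\tfrac14\min\{x^2,1\}\,\Psi(j(x)xt).$$
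Thus $\E\Psi(\widetilde Xt)\ge(M/4)\,\E\Psi(Zt)$ for all $t$, where $Z$ is a variable with $|Z|\ge1$. Since $|\widehat F_a(t)|\le\exp(-\E\Psi(\widetilde Xt)/2)$, the assertion follows from \eqref{ess} and \eqref{jen}.

Now let $q<1/4$. Choose an integer $N$ for which $h=1/(2N)$ satisfies $q<h\le2q$. Let $\phi$ be the quantile function of $X$. Then $\phi(u+h)-\phi(u)>2$ for $0<u<1-h$, since otherwise an interval of length $2$ would have probability at least $h$. Take independent variables $U$, $\kappa$ and $\eta$, uniform on $(0,h)$, $\{0,\ldots,N-1\}$ and $\{-1,1\}$, respectively. Define $Y$ and $Z$ by
$$Y-Z=\phi(U+2\kappa h),\qquad Y+Z=\phi(U+(2\kappa+1)h).$$
Then $Z>1$, and we may take $X=Y+\eta Z$.

Let $g\ge1$ be a median of $Z$. As the law of $(U,\kappa)$ has no atoms, there is an event $\mathcal O$ of probability $1/2$, determined by $(U,\kappa)$, such that $Z\ge g$ on $\mathcal O$ and $Z\le g$ on its complement. For fixed $U$, the intervals $[Y-Z,Y+Z]$ have disjoint interiors. Those corresponding to $\mathcal O$ have length at least $2g$. Hence an interval of length $2g$ contains at most two of their left endpoints and two of their right endpoints. Each value of $(\kappa,\eta)$ has probability $h$, so
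\begin{equation}\label{cond}
Q\big(\mathcal L(X\mid\mathcal O),g\big)\le8h\le16q,\qquad Q\big(\mathcal L(X\mid\mathcal O^c),1\big)\le2q.
\end{equation}

Represent all $X_k=Y_k+\eta_kZ_k$ in this way, independently. The set $O$ of indices for which $\mathcal O_k$ occurs is uniformly distributed. Split its complement into
$$I_1=\{k\notin O:\ell_k(O)>1\},\qquad I_2=\{k\notin O:\ell_k(O)\le1\},$$
so that $T=T(O)=|I_1|+\sum_{k\in I_2}\ell_k(O)$. Put
$$\Sigma_0=g^2\NN_O+\NN_{I_1},\qquad\Sigma=\Sigma_0+g^2\NN_{I_2}\ge\NN\ge\II.$$
For $k\in I_2$ and all $t$ we have $g^2\ip t{a_k}^2\le\ell_k(O)\ip{\Sigma_0t}t$. Hence $\Sigma_0$ is invertible and $\tr(\Sigma_0^{-1}\Sigma)\le d+T$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{det}
\big(\det\Sigma/\det\Sigma_0\big)^{1/2}\le(1+T/d)^{d/2}\ll_de^{T/24}.
\end{equation}

Condition on $O$ and on the pairs $(Y_k,Z_k)$ with $k\in I_2$. Up to a constant vector, $S_a$ is then the sum of the independent vectors
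$$W=\sum_{k\in O}\frac{X_k}g\,(ga_k)+\sum_{k\in I_1}X_ka_k,\qquad R=\sum_{k\in I_2}\eta_kZ_ka_k.$$
Since $Z_k\le g$ for $k\in I_2$, Lemma~\ref{l2} applies to $R$ with the matrix $\Sigma$. We then average over $W$, using Lemma~\ref{l1} with the matrix $4\Sigma$ together with \eqref{cond} and \eqref{det}. Write $\psi_k=1-\cos(2Z_k\ip\zeta{a_k})\in[0,2]$. The conditional probability that $S_a$ lies in a given ball of radius $\sqrt d$ is
$$\ll_dq^de^{T/24}\,\E_\zeta\exp\Big(-\frac14\sum_{k\in I_2}\psi_k\Big)\le q^de^{T/12}\,\E_\zeta\exp\Big(-\frac1{48}\sum_{k\notin O}\psi_k\Big),$$
where we used $\sum_{k\in I_1}\psi_k\le2T$.

It remains to remove the conditioning. Fix $\zeta$. By independence and the inequality $e^{-x}\le1-x/2$ on $[0,1]$,
$$\E\exp\Big(-\frac1{24}\sum_{k\notin O}\psi_k\Big)\le\exp\Big(-\frac1{96}\,\E_Z\big(\Psi(2Z\zeta)\mid\mathcal O^c\big)\Big).$$
The Cauchy--Schwarz inequality for fixed $\zeta$ and Lemma~\ref{l3} now give
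$$Q(F_a,\sqrt d)\ll_dq^d\;\E_\zeta\exp\Big(-\frac1{192}\,\E_Z\big(\Psi(2Z\zeta)\mid\mathcal O^c\big)\Big).$$
Replace $1/192$ by the smaller number $M/200$ and apply \eqref{jen}. $\square$

\medskip

\emph{Proof of Corollary\/ $\ref{c1}$.} Use Theorem~\ref{t1} with $\lambda=\sqrt d/D$, and put $\beta=M(\tau)/200$. For the variables $\xi_k$ defining $H^\beta$, the quantity $M(1)$ equals $\PP(\xi_1\ne\xi_2)\ge\beta$. So Proposition~\ref{pE}, applied to these variables with $\tau=1$, gives the required bound for $Q(H^\beta,d/D)$. $\square$

\medskip

\emph{Proof of Corollary\/ $\ref{c2}$.} Here $\NN\ge1$ and $M(\tau)\ge1-Q(X,\tau)\ge1/2$. Use Theorem~\ref{t1} with $\lambda=1$. Except with probability $\ll e^{-cn}$, at least $cn$ of the variables $\xi_k$ have modulus $1$. Given the moduli, their signs are independent and uniform. By Hal\'asz's theorem [8], a sum of $j$ random signs with $1$-separated weights has concentration $\ll j^{-3/2}$ at radius $1$. Thus $Q(H^{M(\tau)/200},1)\ll n^{-3/2}$. $\square$

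\bigskip

We now prepare the proof of Theorem~\ref{t2}. Let $\theta$ be algebraic, with primitive minimal polynomial $p_0\prod(z-\theta_i)\in\Z[z]$. Its Mahler measure is $\MM(\theta)=|p_0|\prod\max\{1,|\theta_i|\}$. We use the following standard facts [22, Chapter~1]. The coefficients of the minimal polynomial are at most $2^{\deg\theta}\MM(\theta)$ in modulus. The absolute height $\MM(\theta)^{1/\deg\theta}$ is submultiplicative and is unchanged by inversion. If $W,W'$ lie in a number field $K$ and $W'/W$ generates $K$, then
\begin{equation}\label{mah}
\MM(W'/W)=\frac1{\Nm(W,W')}\prod_{\sigma:K\to\mathbf C}\max\{|\sigma W|,|\sigma W'|\},
\end{equation}
where $(W,W')$ is the fractional ideal generated by $W$ and $W'$.

Let $\Ent$ denote Shannon entropy. The next lemma belongs to the circle of results that relate the entropy of $\sum\theta^iZ_i$ to the Mahler measure; compare Breuillard and Varj\'u [23].

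\begin{lemma}\label{l4}
Let $\theta,x$ be nonzero real numbers, let $\Delta\ge1$, and let $N\ge6\Delta$ be an integer. Let $Z=U+xw$, where $U$ takes finitely many real values and $w$ is independent of $U$ and uniform on $\{1,\ldots,N\}$. Assume that, for an independent copy $Z'$ of $Z$,
$$\Ent(Z+\theta Z')\le\Ent Z+\log\Delta.$$
Then $\theta$ is algebraic and $\MM(\theta)\le4e\Delta$.
\end{lemma}

\emph{Proof.} For independent variables with finitely many values, the Kaimanovich--Vershik inequality [24] states that
$$\Ent(V_1+V_2+V_3)-\Ent(V_1+V_2)\le\Ent(V_2+V_3)-\Ent V_2.$$
Applying it repeatedly to independent copies $Z_i=U_i+xw_i$, we get
$$\Ent\Big(\sum_{i=0}^j\theta^iw_i\Big)\le\Ent\Big(\sum_{i=0}^j\theta^iZ_i\Big)\le\Ent Z+j\log\Delta.$$
So some value of $\sum\theta^iw_i$ has probability at least $e^{-\Ent Z}\Delta^{-j}$. Subtract one representation of this value from all the others. We find that the number $n_j$ of polynomials $f\in\Z[z]$ with
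$$\deg f\le j,\qquad f(\theta)=0,\qquad\|f\|^2\le(j+1)N^2$$
is at least $e^{-\Ent Z}N^{j+1}\Delta^{-j}$. Here $\|f\|$ is the norm of the vector of coefficients, and the zero polynomial is counted. In particular $n_j\to\infty$, so $\theta$ is algebraic.

Let $p$ be its primitive minimal polynomial, of degree $\nu$. Each $f$ above equals $pu$ for some $u=\sum u_iz^i\in\Z[z]$. In the factorization of $p$, replace every factor $z-\theta_i$ with $|\theta_i|>1$ by $\overline{\theta_i}z-1$. The resulting real polynomial $p^*$ has leading coefficient $\pm\MM$, where $\MM=\MM(\theta)$. It has the same modulus as $p$ on the unit circle, so $\|pu\|=\|p^*u\|$.

The coefficient of $z^{i+\nu}$ in $p^*u$ is $\pm\MM u_i$ plus a function of $u_{i+1},u_{i+2},\ldots$. Also, for every real $s$,
$$\sum_{k\in\Z}\exp\big(-(\MM k+s)^2/N^2\big)\le1+2N/\MM.$$
Summing over $u_0,u_1,\ldots$ in this order, we obtain, for $j\ge\nu$,
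$$n_j\le e^{j+1}\sum_{\deg u\le j-\nu}\exp\big(-\|p^*u\|^2/N^2\big)\le\big(e(1+2N/\MM)\big)^{j+1}.$$
Letting $j\to\infty$ gives $N/\Delta\le e+2eN/\MM$. Since $e\le N/(2\Delta)$, the lemma follows. $\square$

\medskip

We also use Ruzsa's theorem [25, Chapter~5]. Let $E$ be a finite subset of a torsion-free abelian group with $|E+E|\le\kappa|E|$. Then $E+E-E-E$ contains a progression
\begin{equation}\label{gap}
P=\{x_1y_1+\cdots+x_ry_r:\ x_i\in\Z,\ |x_i|\le N_i\}
\end{equation}
for which $r$ and $|E|/|P|$ are bounded in terms of $\kappa$.

\medskip

\emph{Proof of Theorem\/ $\ref{t2}$.} In this proof, the constants in $O(\cdot)$ depend only on $d,A,\varepsilon$, and $n$ is large in terms of these parameters. Put $q=Q(X,0)$. We may assume that $X$ is discrete. Indeed, replacing its continuous component by sufficiently small new atoms preserves $q$ and does not decrease $Q(F_a,0)$. Write
$$\rho=Q(F_a,0),\qquad\Delta=q^d/\rho,\qquad\text{so that }1\le\Delta\le n^A.$$
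We must find $J$ with $\HH(a_J)=O(\Delta)$.

\smallskip

\emph{Step 1: a level set.} Regard $\R^d$ as a discrete group. Let $\chi$ run over its compact dual group, equipped with the Haar probability measure. Put $f_k(\chi)=\E\chi(Xa_k)$ and $\Theta=\sum_k(1-|f_k|^2)$. Then
$$\rho\le\int\prod_k|f_k|\,d\chi,\qquad\prod_k|f_k|\le e^{-\Theta/2}.$$
The system $a$ contains two disjoint bases of $\R^d$. Let $I$ be the union of their index sets. By the Cauchy--Schwarz inequality and Parseval's identity, $\int\prod_{k\in I}|f_k|\,d\chi\le q^d$. The product of the other factors is at most $e^{d-\Theta/2}$. Hence the region $\Theta>2d+2\log(2\Delta)$ contributes at most $\rho/2$ to the integral. Since $\sum_{m\ge1}e^{-(m-1)/2}e^{m/4}<6$, there is a positive integer $m=O(\log n)$ for which the set $\Omega=\{\Theta\le m\}$ has measure $|\Omega|\ge\rho\,e^{m/4}/12$.

For $y,b\in\R^d$ and $\delta>0$, define
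$$\|y\|_\Omega^2=\frac1{|\Omega|}\int_\Omega|1-\chi(y)|^2\,d\chi,\qquad[b]^2=\E\|\widetilde Xb\|_\Omega^2,\qquad E(\delta)=\{y:\|y\|_\Omega\le\delta\}.$$
Both $\|\cdot\|_\Omega$ and $[\,\cdot\,]$ are even and subadditive. If $y\in E(1)$, then $|\int_\Omega\chi(y)\,d\chi|\ge|\Omega|/2$. Parseval's identity therefore gives $|E(1)|\le4/|\Omega|$, and so
\begin{equation}\label{D1}
\Delta_1:=(2q)^d\,|E(1)|=O(e^{-m/4}\Delta).
\end{equation}

The definition of $\Omega$ implies that $\sum_k[a_k]^2\le2m$. Hence the set
$$J_0=\{k:[a_k]^2\le4m/(\varepsilon n)\}$$
has at least $(1-\varepsilon/2)n$ elements, and $a_{J_0}$ contains a basis. For $k\in J_0$, the inequality $\|\widetilde Xa_k\|_\Omega\le n^{-1/3}/d$ holds with probability at least $1/2$. The atoms of $\widetilde X$ are at most $q$, so it holds for at least $1/(2q)$ values of $\widetilde X$. Adding such multiples of the basis vectors, we get
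\begin{equation}\label{low}
|E(n^{-1/3})|\ge(2q)^{-d}.
\end{equation}
In particular, $\Delta_1\ge1$.

\smallskip

\emph{Step 2: ratios of determinants.} Put $\delta_0=1/(2d+2)$ and $\mathcal B=\{b:[b]\le\delta_0^2\}$. We prove the following statement.
\begin{equation}\label{key}
\begin{gathered}
\text{Let }b_0,\ldots,b_d\in\mathcal B,\text{ and let }W=\det(b_1,b_2,\ldots,b_d)\\
\text{and }W'=\det(b_0,b_2,\ldots,b_d)\text{ be nonzero.}\\
\text{Then }\theta=W'/W\text{ is algebraic and }\MM(\theta)\le4e\Delta_1.
\end{gathered}
\end{equation}
Consider the finite set
$$\mathcal A=\{x\in\R:\ \|xb_i\|_\Omega\le\delta_0\text{ for }i=0,\ldots,d\}.$$
By Markov's inequality, $\PP(\widetilde X\in\mathcal A)\ge1/2$, so $|\mathcal A|\ge1/(2q)$. We first find in $\mathcal A$ an arithmetic progression of length $N=\lceil6\Delta_1\rceil$.

By \eqref{D1} and \eqref{low}, $|E(\delta)|$ grows by a factor $O(n^A)$ as $\delta$ goes from $n^{-1/3}$ to $1$. Looking at dyadic scales, we find $\delta\in[n^{-1/3},\delta_0/4]$ with $|E(2\delta)|=O(|E(\delta)|)$. By Ruzsa's theorem, $E(\delta_0)$ contains a progression \eqref{gap} with $r=O(1)$ and $q^{-d}=O(|P|)$. Let $P'$ be obtained from it by replacing each $N_i$ by $N_i/(4N)$. Then $P$ is covered by $O(N^r)$ translates of $P'$. Hence $|E(1)|/|P'|\le n^{C_1}$, where $C_1=O(1)$.

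For each $i$, choose a maximal set $\mathcal A_i\subset\mathcal A$ such that the sets $xb_i+P'$, $x\in\mathcal A_i$, are disjoint. These sets lie in $E(1)$, so $|\mathcal A_i|\le n^{C_1}$. By maximality, to each $x\in\mathcal A$ we can assign points $x_i\in\mathcal A_i$ with $(x-x_i)b_i\in P'-P'$. If the constant $C$ in the theorem is large enough, then $|\mathcal A|>n^{(d+1)C_1}$. So two elements of $\mathcal A$ receive the same list $(x_0,\ldots,x_d)$. Their difference $x^*\ne0$ satisfies $x^*b_i\in P'+P'-P'-P'$ for all $i$. Consequently $jx^*b_i\in P\subset E(\delta_0)$ for $1\le j\le N$, which means that
$$\{x^*,2x^*,\ldots,Nx^*\}\subset\mathcal A.$$

Let $Z=U+x^*w$, where $U$ and $w$ are independent and uniform on $\mathcal A$ and $\{1,\ldots,N\}$. Then $\Ent Z\ge\log(1/(2q))$. For independent copies $Z_0,\ldots,Z_d$, the vector $V=\sum Z_ib_i$ lies in $E(1)$. It determines
$$\det(V,b_2,\ldots,b_d)/W=Z_1+\theta Z_0,$$
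and its conditional entropy given $(Z_0,Z_1)$ is $(d-1)\Ent Z$. Therefore
$$\Ent(Z_1+\theta Z_0)-\Ent Z\le\Ent V-d\Ent Z\le\log\Delta_1.$$
Lemma~\ref{l4} now proves \eqref{key}.

\smallskip

\emph{Step 3: the number field.} Let $G$ be the additive group generated by $a_{J_0}$. By the length of an integer combination $\sum_{k\in J_0}s_ka_k$ we mean $\sum|s_k|$. Every combination of length at most $n^{1/3}$ has $[\,\cdot\,]=o(1)$, and so lies in $\mathcal B$.

Choose a basis $e_1,\ldots,e_d$ from $a_{J_0}$, and use it as the coordinate basis from now on. By Cramer's rule, the $i$-th coordinate of a vector $b$ is the ratio $W'/W$ obtained with $b_0=b$, $b_1=e_i$, and the other basis vectors as $b_2,\ldots,b_d$.

Let $\theta\ne0$ be the $i$-th coordinate of a combination $b$ of length at most $t=\lfloor n^{1/6}\rfloor$. Apply \eqref{key} once with $tb$ in place of $b$, and once with $te_i$ in place of $e_i$. The properties of the absolute height give
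$$t^{2\deg\theta}\le\MM(t\theta)\,\MM(\theta/t)=O(n^{2A}).$$
Hence $\deg\theta\le\nu_0$ for an integer $\nu_0=O(1)$.

Fix $i$ and start with $b=e_i$. Suppose that the $i$-th coordinate of some $a_k$, $k\in J_0$, is outside the field generated by the $i$-th coordinate of $b$. By the usual proof of the primitive element theorem, there is an integer $0\le s\le\nu_0^2$ such that the $i$-th coordinate of $b+sa_k$ generates the field of both numbers. Replace $b$ by $b+sa_k$. Each replacement at least doubles the degree and adds at most $\nu_0^2$ to the length. So the process stops after at most $\log_2\nu_0$ replacements. It follows that all coordinates of $a_{J_0}$ together generate a number field $K$ of degree $\nu\le\nu_0^d$.

By \eqref{key}, the coordinates of combinations of length at most $n^{1/3}$ have Mahler measure $O(n^A)$. Their degrees are at most $\nu$. So these combinations take only $n^{O(1)}$ values. Choose vectors $g_1,g_2,\ldots,g_l$ from $a_{J_0}$, each outside the group generated by the earlier ones, until they generate $G$. Their subset sums are distinct, and hence $l=O(\log n)$.

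The coordinates of the $g_j$, and thus of all elements of $G$, have a common denominator of size $\exp O(\log^2n)$. All conjugates of the coordinates of $a_{J_0}$ are $O(n^A)$. Let $\fa$ be the ideal generated by the minors of $a_{J_0}$. We conclude that every nonzero determinant $\Lambda$ of $d$ combinations of length at most $2n$ satisfies
\begin{equation}\label{few}
\log\Nm(\Lambda\fa^{-1})=O(\log^2n).
\end{equation}

\smallskip

\emph{Step 4: random determinants.} Put $L=\lfloor n^{1/4}\rfloor$ and $\mu=\mu_0/m$, where $0<\mu_0\le1/2$ will depend only on $d$. Let $Y_0,\ldots,Y_d$ be independent copies of
$$Y=\sum_{k\in J_0}\eta_ka_k+\sum_{j=1}^lu_jg_j.$$
Here all coefficients are independent, each $u_j$ is uniform on $\{1,\ldots,L\}$, and $\eta_k$ takes the values $-1,0,1$ with probabilities $\mu/2,\,1-\mu,\,\mu/2$. Define $W$ and $W'$ as in \eqref{key} with $b_i=Y_i$. We shall show that the following four properties hold simultaneously with positive probability.
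\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item All $Y_i$ lie in $\mathcal B$.
\item $WW'\ne0$, and $W'/W$ generates $K$.
\item $\Nm(W,W')=O(\Nm\fa)$.
\item There is $J\subset J_0$ with $|J|\ge(1-\varepsilon)n$ such that $\sqrt{\det\NN_J^\sigma}=O(m^{d/2}|\sigma W|)$ for every embedding $\sigma$ of $K$.
\end{enumerate}

\emph{Property} (a). The inequality $1-\prod x_k\le\sum(1-x_k)$ for $x_k\in[0,1]$ gives
$$\E\Big[\sum\eta_ka_k\Big]^2\le\mu\sum[a_k]^2\le2\mu_0.$$
The second sum in $Y$ has length at most $lL\le n^{1/3}$. So for small $\mu_0$, property (a) fails with probability at most $1/10$.

\emph{Property} (b). Fix the coefficients $\eta_k$ of all the $Y_i$. For distinct embeddings $\sigma$ and $\sigma'$, the expressions
$$W,\qquad W',\qquad\sigma(W)\,\sigma'(W')-\sigma'(W)\,\sigma(W')$$
are polynomials of degree at most $2d$ in the coefficients $u_j$. None of them vanishes identically. Indeed, as the $u_j$ run over $\Z$, the tuple $(Y_0,\ldots,Y_d)$ runs over $G^{d+1}$. So $W'/W$ takes the value of every coordinate of $a_{J_0}$, and these coordinates generate $K$. By the Schwartz--Zippel lemma, (b) fails with probability $O(1/L)$.

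\emph{Property} (c). We use a version of Ekedahl's sieve [26]. For $1\le i\le d$, let $\fa_i$ be the ideal generated by the determinants
\begin{equation}\label{om}
\omega=\det(g_{j_1},\ldots,g_{j_i},Y_{i+1},\ldots,Y_d),
\end{equation}
and let $\fa_0=(W,W')$. Then $\fa_0\subset\fa_1\subset\cdots\subset\fa_d=\fa$, and all these ideals are nonzero when (b) holds. Fix $i\ge1$ and condition on values of $Y_{i+1},\ldots,Y_d$ for which $\fa_i\ne0$.

To each nonzero $\omega$ in \eqref{om} we attach two elements $\Lambda,\Lambda'\in\fa_{i-1}$ and two distinct uniform coefficients $u,u'$. If $i\ge2$, then $\Lambda$ and $\Lambda'$ are obtained from \eqref{om} by putting $Y_i$ in place of $g_{j_1}$ and $g_{j_2}$, respectively, and $u,u'$ are the coefficients $u_{j_1},u_{j_2}$ of $Y_i$. If $i=1$, then $\Lambda=W$ and $\Lambda'=W'$, and $u,u'$ are the coefficients $u_{j_1}$ of $Y_1$ and $Y_0$. In both cases
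\begin{equation}\label{lin}
\Lambda-u\omega\ \text{ and }\ \Lambda'-u'\omega\ \text{ depend on neither $u$ nor $u'$.}
\end{equation}

Call a prime ideal power $\fp^f$, $f\ge1$, bad if $\fa_{i-1}\subset\fp^f\fa_i$. When $\fa_{i-1}\ne0$, the number $\log\Nm(\fa_{i-1}\fa_i^{-1})$ is the sum of $\log\Nm\fp$ over all bad powers. Let $s=s(\fp^f)$ be the least positive integer in $\fp^f$. For each $\fp$, some $\omega$ in \eqref{om} lies outside $\fp\fa_i$. For this $\omega$, fix all coefficients other than $u,u'$. By \eqref{lin}, the conditions $\Lambda\in\fp^f\fa_i$ and $\Lambda'\in\fp^f\fa_i$ then confine $u$ and $u'$, respectively, to one residue class modulo $s$.

Thus a power with $s\le L$ is bad with probability at most $4/s^2$. Each value of $s$ arises from at most $\nu$ powers, and $\Nm\fp\le s^\nu$. The expected contribution of these powers is therefore $O(\sum_ss^{-2}\log s)=O(1)$.

To treat $s>L$, fix a nonzero $\omega$ and reveal all coefficients except $u'$. This determines $\Lambda$, which vanishes with probability at most $1/L$. If $\Lambda\ne0$, then by \eqref{few} there are $O(\log^2n)$ powers with $\Lambda\in\fp^f\fa_i$. Each of them that has $s>L$ and $\omega\notin\fp\fa_i$ is bad for at most one value of $u'$. There are at most $l^d$ choices of $\omega$. So a bad power with $s>L$ exists with probability $O(L^{-1}\log^{d+2}n)=o(1)$.

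Summing over $i$ and using Markov's inequality, we see that for a suitable constant in (c), the event that (b) holds and (c) fails has probability at most $1/10$.

\emph{Property} (d). Let $V_{\sigma,i}\subset\mathbf C^d$ be the complex span of $\sigma Y_{i+1},\ldots,\sigma Y_d$, for $1\le i\le d$. Put $h=\lceil\varepsilon n/(2d\nu)\rceil$. Let $R_{\sigma,i}$ be the $h$-th largest of the numbers $\dist(\sigma a_k,V_{\sigma,i})$, $k\in J_0$. The set
$$J=\{k\in J_0:\ \dist(\sigma a_k,V_{\sigma,i})\le R_{\sigma,i}\text{ for all }\sigma,i\}$$
has at least $|J_0|-d\nu(h-1)\ge(1-\varepsilon)n$ elements.

Condition on $Y_{i+1},\ldots,Y_d$. In real orthonormal coordinates on $V_{\sigma,i}^\perp$, some coordinate has modulus at least $R_{\sigma,i}/\sqrt{2d}$ on at least $h/(2d)$ of the vectors $\sigma a_k$. We apply the Kolmogorov--Rogozin inequality [20] to this coordinate of $\sigma Y_i$. That inequality says that if $j$ of the independent summands have concentration at most $1-\mu$ at radius $\lambda_0>0$, then the sum has concentration $\ll\lambda/(\lambda_0\sqrt{\mu j})$ at any radius $\lambda\ge\lambda_0$. Since $\mu n\to\infty$, we obtain, for fixed $\kappa>0$ and large $n$,
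$$\PP\big(\dist(\sigma Y_i,V_{\sigma,i})<\kappa R_{\sigma,i}\sqrt{\mu n}\big)=O(\kappa).$$
(For $R_{\sigma,i}=0$ this is trivial.) Choose $\kappa$ so small that, with probability at least $9/10$, none of these $d\nu$ events occurs. Then
$$|\sigma W|=\prod_{i=1}^d\dist(\sigma Y_i,V_{\sigma,i})\ge(\kappa^2\mu n)^{d/2}\prod_{i=1}^dR_{\sigma,i}.$$
If (b) holds, orthonormalize $\sigma Y_d,\ldots,\sigma Y_1$ in this order. The basis vector coming from $\sigma Y_i$ is orthogonal to $V_{\sigma,i}$. So the corresponding diagonal entry of $\NN_J^\sigma$ is at most $nR_{\sigma,i}^2$. Hadamard's inequality gives $\det\NN_J^\sigma\le n^d\prod_iR_{\sigma,i}^2$, and (d) follows.

\smallskip

Fix an outcome with properties (a)--(d). The system $a_J$ spans $\R^d$ by assumption. Its field is contained in $K$, and its ideal of minors is contained in $\fa$. By \eqref{height}, (c), (d) and \eqref{mah},
$$\HH(a_J)\le\frac1{\Nm\fa}\prod_\sigma\sqrt{\det\NN_J^\sigma}=O\big(m^{d\nu/2}\,\MM(W'/W)\big).$$
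By \eqref{key} and \eqref{D1}, the right-hand side is $O(m^{d\nu/2}e^{-m/4}\Delta)=O(\Delta)$. $\square$

\medskip

\emph{Proof of Theorem\/ $\ref{t3}$.} Choose coordinates in which all $a_k\in K^d$. Give $K\otimes\R$ the Euclidean norm $(\sum_\sigma|\sigma x|^2)^{1/2}$, and let $\delta$ be the covolume of the ring of integers $\mathcal O_K$. Let $X$ be uniform on the elements of $\mathcal O_K\subset\R$ whose Euclidean norm is at most $R$. Denote by $v_j$ the volume of the unit ball in $\R^j$. Then $Q(X,0)^{-1}\sim v_\nu R^\nu/\delta$ as $R\to\infty$.

The sum $S_a$ lies in the lattice $\sum_k\mathcal O_Ka_k\subset(K\otimes\R)^d$, which has covolume $\delta^d\Nm\fa$. Since $X$ is symmetric,
$$\E\sum_\sigma\big\|(\NN^\sigma)^{-1/2}\sigma S_a\big\|^2=d\sum_\sigma\E|\sigma X|^2\le dR^2.$$
Thus, with probability at least $1/2$, the vector $S_a$ lies in an ellipsoid of volume $v_{d\nu}(2dR^2)^{d\nu/2}\prod_\sigma\sqrt{\det\NN^\sigma}$. The number of lattice points in this ellipsoid is asymptotic to
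$$\frac{v_{d\nu}\,(2d)^{d\nu/2}}{v_\nu^{\,d}}\;\frac{\HH(a)}{Q(X,0)^d}.$$
As $v_j^{1/j}$ has order $j^{-1/2}$, the first fraction is at most exponential in $d\nu$. One of these lattice points therefore has the required probability. $\square$

\medskip

\emph{Proof of Corollary\/ $\ref{c3}$.} Take $\varepsilon=1/4$. If $|J|\ge3n/4$, then each of the two weights occurs in $a_J$ at least $n/4$ times. For transcendental $\theta$ we get $\HH(a_J)=\infty$, and Theorem~\ref{t2} gives the assertion. For algebraic $\theta$, formula \eqref{height} shows that $\HH(a_J)/n^{\nu/2}$ lies between two positive constants depending on $\theta$. Theorem~\ref{t2} with $A=\nu/2$ gives the upper bound, and Theorem~\ref{t3} gives the lower bound. $\square$

\bigskip

\begin{center} References \end{center}
\small

\begin{enumerate}[topsep=0pt, itemsep=-0.5ex]

\item Eliseeva Yu. S., \textit{Multivariate estimates for the concentration functions of weighted sums of independent identically distributed random variables.} arXiv:1303.4005 (2013).

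\item Friedland O., Sodin S., \textit{Bounds on the concentration function in terms of Diophantine approximation.} C. R. Math. Acad. Sci. Paris \textbf{345} (2007), 513--518.

\item Rudelson M., Vershynin R., \textit{The smallest singular value of a random rectangular matrix.} Comm. Pure Appl. Math. \textbf{62} (2009), 1707--1739.

\item Eliseeva Yu. S., Zaitsev A. Yu., \textit{On the Littlewood--Offord problem.} arXiv:1411.6872 (2014).

\item Eliseeva Yu. S., G\"otze F., Zaitsev A. Yu., \textit{Arak inequalities for concentration functions and the Littlewood--Offord problem.} arXiv:1506.09034 (2015).

\item G\"otze F., Zaitsev A. Yu., \textit{A new bound in the Littlewood--Offord problem.} arXiv:2112.12574 (2021).

\item S\'ark\"ozy A., Szemer\'edi E., \textit{\"Uber ein Problem von Erd\H{o}s und Moser.} Acta Arith. \textbf{11} (1965), 205--208.

\item Hal\'asz G., \textit{Estimates for the concentration function of combinatorial number theory and probability.} Period. Math. Hungar. \textbf{8} (1977), 197--211.

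\item Tao T., Vu V., \textit{Inverse Littlewood--Offord theorems and the condition number of random discrete matrices.} Ann. Math. \textbf{169} (2009), 595--632.

\item Nguyen H., Vu V., \textit{Optimal inverse Littlewood--Offord theorems.} Adv. Math. \textbf{226} (2011), 5298--5319.

\item Kesten H., \textit{A sharper form of the Doeblin--L\'evy--Kolmogorov--Rogozin inequality for concentration functions.} Math. Scand. \textbf{25} (1969), 133--144.

\item Miroshnikov A. L., Rogozin B. A., \textit{Inequalities for the concentration function.} Theory Probab. Appl. \textbf{25} (1980), 176--180.

\item Rudelson M., Vershynin R., \textit{Small ball probabilities for linear images of high-dimensional distributions.} Int. Math. Res. Not. (2015), 9594--9617.

\item Hunter Z., Kwan M., Sauermann L., Sawhney M., \textit{On random matrices with large corank.} arXiv:2510.12933 (2025).

\item Kahn J., Koml\'os J., Szemer\'edi E., \textit{On the probability that a random $\pm1$-matrix is singular.} J. Amer. Math. Soc. \textbf{8} (1995), 223--240.

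\item Schmidt W. M., \textit{On heights of algebraic subspaces and Diophantine approximations.} Ann. Math. \textbf{85} (1967), 430--472.

\item Bukh B., \textit{Sums of dilates.} Combin. Probab. Comput. \textbf{17} (2008), 627--639.

\item Krachun D., Petrov F., \textit{On the size of $A+\lambda A$ for algebraic $\lambda$.} Mosc. J. Comb. Number Theory \textbf{12} (2023).

\item Conlon D., Lim J., \textit{Sums of algebraic dilates.} Preprint (2025).

\item Rogozin B. A., \textit{On the increase of dispersion of sums of independent random variables.} Theory Probab. Appl. \textbf{6} (1961), 97--99.

\item Clarkson K. L., Shor P. W., \textit{Applications of random sampling in computational geometry, II.} Discrete Comput. Geom. \textbf{4} (1989), 387--421.

\item Bombieri E., Gubler W., \textit{Heights in Diophantine Geometry.} Cambridge University Press, Cambridge (2006).

\item Breuillard E., Varj\'u P. P., \textit{Entropy of Bernoulli convolutions and uniform exponential growth of linear groups.} J. Anal. Math. \textbf{140} (2020), 443--481.

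\item Kaimanovich V. A., Vershik A. M., \textit{Random walks on discrete groups: boundary and entropy.} Ann. Probab. \textbf{11} (1983), 457--490.

\item Tao T., Vu V., \textit{Additive Combinatorics.} Cambridge University Press, Cambridge (2006).

\item Ekedahl T., \textit{An infinite version of the Chinese remainder theorem.} Comment. Math. Univ. St. Pauli \textbf{40} (1991), 53--59.

\end{enumerate}
\end{document}
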